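# The DCD-RTLS Algorithm Can Need Order-$L$ Coordinate Updates per Sample to Be Stable

Claude

*Autonomous unpublished manuscript*

*Abstract*—With shift-structured input, the DCD-RTLS algorithm identifies an errors-in-variables system of order $L$ using $\mathcal O(NL)$ operations per sample, where $N$ is the number of dichotomous coordinate-descent (DCD) updates. Its existing analysis treats the DCD solutions as exact. We drop this assumption for white inputs with a constant offset of limited power and systems of at most unit norm. When the data statistics are frozen at their means and the word length is unlimited, the worst-case $N$ needed for local stability is $\Theta(L)$. The lower bound holds at every fixed signal-to-noise ratio, with an eigenvalue spread bounded independently of $L$. We also analyze the algorithm on Gaussian data, with no averaging approximation. For large $L$, we construct a system on which every $N$ up to a constant fraction of $L$ gives a time-averaged mean-square deviation of order at least $1/\log(1/(1-\lambda))$ as the forgetting factor $\lambda$ tends to one, provided that the word length is sufficiently large. The exact-solution theory predicts order $1-\lambda$.

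## I. INTRODUCTION

When both the input and the output of a linear system are measured in noise, least-squares (LS) estimation is biased, and total least-squares (TLS) is the standard remedy [2]. Recursive TLS (RTLS) filters track the TLS solution as the samples arrive, and much of their design aims at a cost that is linear in the system order $L$ [1], [3].

The dichotomous coordinate-descent (DCD) method [4] was brought into recursive LS filtering by Zakharov, White, and Liu [5], who found that a few updates per sample are usually enough. Arablouei, Doğançay, and Werner [1] combined it with the inverse power method. Their DCD-RTLS algorithm applies $N$ updates to each of two linear systems. They analyze it under the assumption that both systems are solved accurately, and they support this assumption by simulations with $L=8$ and $N=1$. Their hardware comparison also uses $N=1$.

The theory of inexact eigensolvers does not settle whether a small $N$ is safe. Approximate inverse iteration converges locally under any fixed relative accuracy in the energy norm [6], [7]. Shift-and-invert iteration converges with sufficiently many inner coordinate updates [8]. A related greedy method converges locally with one update per iteration [9]. In [6]–[8], the inner solver starts from a multiple of the current eigenvector estimate. The DCD-RTLS algorithm instead carries two auxiliary vectors from one sample to the next. We know of no earlier stability analysis of this arrangement with finite $N$.

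In this paper, we show that linear cost and accurate DCD solutions cannot both be guaranteed for DCD-RTLS. We use white inputs with a constant offset and prove two results.

1. With frozen statistics and unlimited word length, the worst-case number of updates needed for local stability on this input class, over systems of at most unit norm, is $\Theta(L)$ (Theorem 1). Guaranteed stability therefore requires a budget of order $L^2$ additions per sample, which is the order of the exact recursion's cost.
2. On Gaussian data, for large $L$, a suitable system, and every $N$ up to a constant fraction of $L$, the estimate keeps leaving a fixed neighborhood of the true system. For $\lambda$ near one and a sufficiently large word length, it does so during a fraction of the time of order at least $1/\log(1/(1-\lambda))$ (Theorem 2).

On the same data, the LS part of the algorithm is accurate already with $N=1$ (Lemma 2). The failure comes from feeding the weight vector back into the second linear system. Our lower bounds concern this algorithm and do not apply to TLS estimation in general.

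## II. SIGNAL AND SYSTEM MODEL

We consider

$$y_n=\mathbf x_n^T\mathbf h,\qquad \tilde{\mathbf x}_n=\mathbf x_n+\mathbf u_n,\qquad \tilde y_n=y_n+v_n \tag{1}$$

with

$$\mathbf R=E[\mathbf x_n\mathbf x_n^T]=\rho\mathbf I+\sigma\mathbf 1\mathbf 1^T, \tag{2}$$

where $\mathbf 1\in\mathbb R^L$ is the all-ones vector. We fix $\rho,\eta,\gamma>0$, put $a=\rho+\eta$ and $\phi=a+\sigma$, and require $0\le\sigma<a$. The random data satisfy the following assumptions.

A1: The sequences $\mathbf x_n$, $\mathbf u_n$, and $v_n$ are mutually independent, and the $v_n$ are i.i.d. $\mathcal N(0,\gamma\eta)$.

A2: Either (a) the $\mathbf x_n$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf R)$ and the $\mathbf u_n$ are i.i.d. $\mathcal N(\mathbf 0,\eta\mathbf I)$, or (b) $\mathbf x_n$ and $\mathbf u_n$ are shift-structured vectors formed from scalar i.i.d. sequences with laws $\mathcal N(\sqrt\sigma,\rho)$ and $\mathcal N(0,\eta)$.

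Case (a) meets the statistical assumptions of [1]. Case (b) has the structure that gives DCD-RTLS its linear cost. In both cases, the means of $\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T$, $\tilde y_n\tilde{\mathbf x}_n$, and $\tilde y_n^2$ are

$$\mathbf A=a\mathbf I+\sigma\mathbf 1\mathbf 1^T,\qquad \mathbf z=\mathbf R\mathbf h,\qquad \tau=\mathbf h^T\mathbf z+\gamma\eta. \tag{3}$$

For the lower bounds, let $S=\{1,\dots,k\}$, let $\mathbf 1_S$ be its indicator vector, and put $\theta=k/L\le1/2$. We use the unit-norm system

$$\mathbf h=\frac1{\sqrt2}\left(\frac{\mathbf 1_S-\theta\mathbf 1}{\sqrt{k(1-\theta)}}-\frac{\mathbf 1}{\sqrt L}\right). \tag{4}$$

Both proofs need a sufficiently small $\theta$ and $1\le N\le\theta k$. Taking $k=\lfloor\theta_0L\rfloor$ with a small constant $\theta_0$ covers every $N\le\theta_0^2L/4$ once $L$ is large. Unmarked norms are Euclidean.

## III. ALGORITHM DESCRIPTION

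### A. The DCD-RTLS Recursion

Let $\mu=1-\lambda$. We multiply the statistics of [1, Table I] by $\mu$ and divide its second auxiliary vector by $\mu$. This leaves the weights unchanged and, in exact arithmetic, gives

$$\mathbf A_n=\lambda\mathbf A_{n-1}+\mu\tilde{\mathbf x}_n\tilde{\mathbf x}_n^T,\quad \mathbf z_n=\lambda\mathbf z_{n-1}+\mu\tilde y_n\tilde{\mathbf x}_n,\quad \tau_n=\lambda\tau_{n-1}+\mu\tilde y_n^2, \tag{5}$$

$$\mathbf m_{1,n}=\mathbf m_{1,n-1}+\mathrm{DCD}(\mathbf A_n,\ \mathbf z_n-\mathbf A_n\mathbf m_{1,n-1}), \tag{6}$$

$$\mathbf m_{2,n}=\mathbf m_{2,n-1}+\mathrm{DCD}(\mathbf A_n,\mathbf p_n),\qquad \mathbf p_n=\mathbf w_{n-1}-\mathbf A_n\mathbf m_{2,n-1}, \tag{7}$$

$$\mathbf w_n=\mathbf m_{1,n}+\frac{\tau_n-\mathbf z_n^T\mathbf m_{1,n}}{\gamma+\mathbf z_n^T\mathbf m_{2,n}}\,\mathbf m_{2,n}. \tag{8}$$

The matrix $\mathbf A_0$ is a positive multiple of $\mathbf I$, and all other variables start at zero. Under A1 and A2, the denominator in (8) is almost surely nonzero, because $\mathbf m_{2,n}$ lies in a fixed countable set. Equation (8) implies

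$$(\tau_n-\mathbf z_n^T\mathbf w_n)\,\mathbf m_{2,n}=\gamma(\mathbf w_n-\mathbf m_{1,n}). \tag{9}$$

### B. The DCD Runs

The permitted step sizes are $H2^{-i}$ in (6) and $H2^{-i}/\mu$ in (7), for $1\le i\le M$. We allow an unlimited word length $M=\infty$, in which case the smallest permitted step is understood to be zero.

A *run* $\mathrm{DCD}(\boldsymbol\Phi,\mathbf p)$ [1, Table II] starts from $\mathbf d=\mathbf 0$ with the largest permitted step $\alpha$ and maintains the residual $\mathbf r=\mathbf p-\boldsymbol\Phi\mathbf d$. Each of its $N$ updates selects an index $l$ maximizing $|r_l|$, halves $\alpha$ as often as needed to get $|r_l|>\Phi_{ll}\alpha/2$, and adds $\operatorname{sign}(r_l)\alpha$ to $d_l$. The run ends early if no permitted step qualifies. Its output is $\mathbf d$, and we write $q=\mathbf 1^T\mathbf d$.

A *stage* consists of the updates that share one step size. We have

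$$|r_l|>\Phi_{ll}\alpha/2\ \text{ at every update},\qquad \|\mathbf r\|_\infty\le\Phi_{ll}\alpha\ \text{ at the start of every stage}. \tag{10}$$

The second inequality can fail only at the first update, when even the largest permitted step is too small. We call the run *unsaturated* if it does not fail. Each update strictly decreases $\mathbf d^T\boldsymbol\Phi\mathbf d-2\mathbf p^T\mathbf d$. Hence, after one or more updates,

$$\mathbf d^T\boldsymbol\Phi\mathbf d<2\mathbf p^T\mathbf d, \tag{11}$$

and $\mathbf d$ is a nonzero vector of integer multiples of the last step.

**Lemma 1.** *Consider an unsaturated run on $\mathbf A$ with last step $\alpha$.*

*(a) Its final residual satisfies $\|\mathbf r\|_\infty\le2\phi\alpha$.*

*(b) If $q=0$, every updated index $l$ satisfies $|p_l|\ge(a-\sigma)\alpha/2$.*

*(c) Within a stage, all updates of any one index have the same sign.*

*Parts (a) and (b) remain true if equality is allowed in the first inequality of (10).*

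*Proof:* Write $\mathbf r=\mathbf b-s\mathbf 1$ with $\mathbf b=\mathbf p-a\mathbf d$ and $s=\sigma\mathbf 1^T\mathbf d$. A negative update acts on a smallest entry of $\mathbf b$. Let $b_0$ be the value of that entry just before one such update. We claim that, for the rest of the run,

$$\min_l b_l\ge b_0,\qquad s\ge b_0+(a-\sigma)\alpha'/2, \tag{12}$$

where $\alpha'$ is the current step. A negative update at $b_l\ge b_0$ requires $s\ge b_l+\phi\alpha'/2$. It raises $b_l$ and lowers $s$ by $\sigma\alpha'$, so (12) holds afterward. A positive update requires $b_l\ge s+\phi\alpha'/2$. It raises $s$ and moves $b_l$ to

$$b_l-a\alpha'\ge s-(a-\sigma)\alpha'/2\ge b_0, \tag{13}$$

where $s$ is the value before the update. Halving the step also preserves (12). This proves the claim, and its mirror image holds for positive updates.

For (a), let $s_0$ be the value of $s$ at the start of the last stage. At that moment, all $b_l$ lie in $[s_0-\phi\alpha,s_0+\phi\alpha]$. Until the first negative update of the stage, $s\ge s_0$, and the first inequality of (13) keeps all $b_l\ge s_0-\phi\alpha$. From then on, (12) keeps $s$ and all $b_l$ at or above this value. The upper bounds follow by symmetry.

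For (b), if the first update of $l$ is negative, apply (12) with $b_0=p_l$ and the final value $s=0$. The positive case is symmetric.

For (c), a negative update followed by a positive update of the same index and size would return $b_l$ to $b_0$. This is impossible, because (13) is strict under (10). The reverse order is excluded by symmetry. ∎

### C. Residual Update Equation

Define

$$\mathbf m=\mathbf A^{-1}\mathbf h,\qquad \mathbf m_{\rm LS}=\mathbf A^{-1}\mathbf z=\mathbf h-\eta\mathbf m,\qquad \Delta=\gamma+\mathbf z^T\mathbf m.$$

For $\|\mathbf h\|\le1$, we have $\gamma\le\Delta\le\gamma+1$. Since $\tau-\mathbf z^T\mathbf m_{\rm LS}=\eta\Delta$, the right-hand side of (8) equals $\mathbf h$ at $(\mathbf m_{\rm LS},\mathbf m,\mathbf z,\tau)$. Its differential there is

$$\delta\mathbf w=(\mathbf I-\mathbf m\mathbf z^T/\Delta)(\delta\mathbf m_1+\eta\,\delta\mathbf m_2)+\mathbf m(\delta\tau-\mathbf h^T\delta\mathbf z)/\Delta. \tag{14}$$

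With the statistics (3), $\mathbf m_1=\mathbf m_{\rm LS}$, and $\mathbf m_2=\mathbf m-\mathbf e$, the vector $\mathbf p$ in (7) is therefore

$$\mathbf p=\mathbf J\mathbf e+\mathcal O_L(\|\mathbf e\|^2),\qquad \mathbf J=\mathbf R+(\eta/\Delta)\mathbf m\mathbf z^T. \tag{15}$$

The subscript marks a constant that may depend on $L$. To first order, a run with output $\mathbf d$ replaces $\mathbf p$ by $\mathbf p-\mathbf J\mathbf d$.

For the system (4), let $m_S$ and $z_S$ be the entries of $\mathbf m$ and $\mathbf z$ on $S$, and let $m_O$ be the entry of $\mathbf m$ outside $S$. Both terms of (4) are eigenvectors of $\mathbf R$, so

$$\begin{aligned}\sqrt{2k}\,m_S&=\frac{\sqrt{1-\theta}}a-\frac{\sqrt\theta}{a+\sigma L},\qquad \sqrt{2k}\,m_O=-\frac{\theta}{a\sqrt{1-\theta}}-\frac{\sqrt\theta}{a+\sigma L},\\ \sqrt{2k}\,z_S&=\rho\sqrt{1-\theta}-(\rho+\sigma L)\sqrt\theta.\end{aligned} \tag{16}$$

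In our examples, $m_S$ and $z_S$ have opposite signs. The feedback then enlarges the residual on the very coordinates that the greedy rule selects.

## IV. COMPUTATIONAL COMPLEXITY

The analysis in [1] replaces the statistics by their asymptotic means. We do the same in this section, but we retain the DCD runs. The *frozen recursion* is (6)–(8) with the statistics (3) and $M=\infty$. It has the equilibrium $(\mathbf m_{\rm LS},\mathbf m)$, at which $\mathbf w=\mathbf h$. All runs sufficiently near this point are unsaturated.

**Theorem 1.** *There are $c_0,C_0,L_0>0$, depending only on $\rho,\eta,\gamma$, such that the frozen recursion has the following properties for all $L\ge L_0$.*

*(i) For some $\sigma\in(0,a)$ and some unit vector $\mathbf h$, the eigenvalue spread of $\mathbf R$ is at most $C_0$ and the equilibrium is unstable for every $1\le N\le c_0L$. There are initial states arbitrarily near it from which $\mathbf w_n$ leaves a fixed neighborhood of $\mathbf h$.*

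*(ii) For every $\sigma\in[0,a)$, $\|\mathbf h\|\le1$, and $N\ge C_0L$, the equilibrium is locally exponentially stable.*

With shift-structured input, the algorithm is budgeted at $(4N+17)L+2N+2M$ additions per sample [1, Table III]. By part (i), a choice of $N$ that guarantees stability makes this count at least quadratic in $L$.

### A. Lower Bound

We use an indefinite quadratic form, following Chetaev's approach to instability [10]. Take the system (4), $\sigma=\rho/k$, and $N\le\theta k$. The eigenvalue spread of $\mathbf R$ is $1+1/\theta$. Unsubscripted constants in this proof depend only on $\rho,\eta,\gamma$.

Start with $\mathbf m_1=\mathbf m_{\rm LS}$, which then never changes. Let $\mathbf e$ be supported on $S$, and put $\bar e=\mathbf 1^T\mathbf e/k$. By (15) and (16), for small $\theta$,

$$(\mathbf J\mathbf e)_l=\begin{cases}\rho e_l-G\bar e,&l\in S,\\ \mathcal O(|\bar e|),&l\notin S,\end{cases}\qquad G=-\rho-\frac{\eta}{\Delta}k\,m_Sz_S=\Theta(\theta^{-1/2}).$$

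Suppose that

$$Q(\mathbf e)=\mathbf e^T\mathbf J\mathbf e=\rho\|\mathbf e\|^2-Gk\bar e^2<0.$$

If $\mathbf e$ is sufficiently small, the remainder in (15) has norm at most $|\bar e|$. At most $16\rho k/G\le k/4$ indices satisfy $\rho|e_l|>G|\bar e|/4$. Thus more than $N$ indices of $S$ have $|p_l|\ge(3G/4-1)|\bar e|$. The restriction of $\mathbf p$ to $S$ has norm at most $2\sqrt k\,G|\bar e|$.

As long as the run has updated only indices of $S$, (11) gives $\|\mathbf d\|\le4\sqrt k\,G|\bar e|/a$. The residual at every index not yet updated has then changed by

$$\sigma|\mathbf 1^T\mathbf d|\le(\rho/k)\sqrt N\|\mathbf d\|=\mathcal O(\sqrt\theta\,G|\bar e|)=\mathcal O(|\bar e|).$$

For small $\theta$, some residual in $S$ therefore has modulus at least $G|\bar e|/2$, and all residuals outside $S$ are smaller. By induction, the whole run stays in $S$.

By Lemma 1(a), the last step is at least $G|\bar e|/(4\phi)$. Hence $\|\mathbf d\|\ge c_L\|\mathbf e\|$ for some $c_L>0$. The restriction of $\mathbf J$ to $S$ is symmetric, and $\mathbf d^T\mathbf J\mathbf d\le\rho\|\mathbf d\|^2$. Using (11), we obtain

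$$Q(\mathbf e-\mathbf d)\le Q(\mathbf e)-\eta\|\mathbf d\|^2+\mathcal O_L(\|\mathbf e\|^3)\le(1+c_L')Q(\mathbf e)$$

with $c_L'>0$. Starting from an arbitrarily small nonzero multiple of $\mathbf 1_S$, the quantity $-Q$ thus grows geometrically until $\mathbf e$ leaves a fixed ball.

Finally, $\tau-\mathbf z^T\mathbf h=\gamma\eta>0$, so (9) expresses $\mathbf m_2$ as a continuous function of $\mathbf w$ near $\mathbf h$. The weights must therefore leave a fixed neighborhood of $\mathbf h$. ∎

### B. Upper Bound

Consider an unsaturated run on $\mathbf A$ with $\mathbf p\ne\mathbf 0$. Suppose that a stage with step $\alpha$ starts from the residual $\mathbf r$ and has increment $\mathbf f$. By Lemma 1(c), it contains exactly $\|\mathbf f\|_1/\alpha$ updates. Applying (10) and (11) to the stage gives

$$a\|\mathbf f\|_1^2/L\le\mathbf f^T\mathbf A\mathbf f\le2\mathbf r^T\mathbf f\le2\phi\alpha\|\mathbf f\|_1.$$

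Since $\phi<2a$, the stage has at most $4L$ updates.

The updates decrease $\mathbf r^T\mathbf A^{-1}\mathbf r$, so we also have $\mathbf f^T\mathbf A\mathbf f\le4\mathbf r^T\mathbf A^{-1}\mathbf r\le4\|\mathbf p\|^2/a$. The stage therefore has at most $\|\mathbf f\|^2/\alpha^2\le4\|\mathbf p\|^2/(a\alpha)^2$ updates. Summing over the stages with $\alpha\ge\|\mathbf p\|/(a\sqrt L)$ gives fewer than $6L$ updates.

For $0<\epsilon<1$, at most $\log_2(8/\epsilon)$ further stages have $\alpha\ge\epsilon\|\mathbf p\|/(2\phi\sqrt L)$. By Lemma 1(a), the final residual satisfies

$$\|\mathbf r\|\le\epsilon\|\mathbf p\|\quad\text{whenever}\quad N\ge\big(6+4\log_2(8/\epsilon)\big)L. \tag{17}$$

Put $\mathbf P=(\mathbf I+\mathbf h\mathbf h^T/\gamma)^{1/2}$ and $\mathbf B=\mathbf I-\mathbf J\mathbf A^{-1}$. The Sherman–Morrison formula gives $\mathbf B=\eta(\eta\mathbf I+\mathbf P^2\mathbf R)^{-1}$, which is the transpose of the matrix that governs mean convergence in [1]. Hence $\mathbf P^{-1}\mathbf B\mathbf P=\eta(\eta\mathbf I+\mathbf P\mathbf R\mathbf P)^{-1}$ is symmetric, with eigenvalues in $(0,\eta/a]$.

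Choose $\epsilon=\rho/(2a\sqrt{1+1/\gamma})$ in (17). Since $\mathbf p-\mathbf J\mathbf d=\mathbf B\mathbf p+(\mathbf I-\mathbf B)\mathbf r$,

$$\|\mathbf P^{-1}(\mathbf p-\mathbf J\mathbf d)\|\le\left(1-\frac\rho{2a}\right)\|\mathbf P^{-1}\mathbf p\|.$$

By (17), the residual of (6) contracts on its own by the factor $\epsilon$. By (14), it enters the update of $\mathbf p$ through a term bounded by a multiple of its norm, and the remaining terms are quadratic. A suitably weighted sum of the two residual norms therefore contracts near zero. Because $\mathbf A$ and $\mathbf J$ are invertible, the two residuals are local coordinates for $(\mathbf m_1,\mathbf m_2)$. This proves (ii). ∎

## V. PERFORMANCE ANALYSIS

An unstable direction might be harmless if the data never excited it. We now show that the algorithm (5)–(8), started from its prescribed initialization, does fail on random data.

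**Theorem 2.** *Fix $\rho,\eta,\gamma>0$ and $0<\sigma<\rho+\eta$. There are $c_1,L_1>0$, depending only on these four numbers, such that for each $L\ge L_1$ some unit vector $\mathbf h$ has the following property. Assume A1 and either case of A2, and fix $H>0$ and $1\le N\le c_1L$. Then there are $\varepsilon_1,c_2,\mu_0>0$, which may depend on everything fixed so far, such that*

$$\liminf_{n_0\to\infty}\frac1{n_0}\sum_{n=1}^{n_0}\Pr\{\|\mathbf w_n-\mathbf h\|>\varepsilon_1\}\ge\frac{c_2}{\log(1/\mu)} \tag{18}$$

*whenever $0<\mu\le\mu_0$ and $H2^{-M}\le\mu^2$.*

The proof rests on a dichotomy. Near the equilibrium, each run in (7) either contracts the residual or starts a chain of ever larger runs. If the residual contracts to the noise level, one moderately large output-noise sample starts such a chain.

### A. The Least-Squares Branch

In this subsection, the constants $c,C>0$ may depend on everything except $\mu$ and $M$. We write $\overline E$ and $\overline{\Pr}$ for the upper limits of time-averaged expectations and probabilities, and we put

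$$\zeta_n=1+\|\tilde{\mathbf x}_n\|^2+\|\tilde{\mathbf x}_{n+1}\|^2+|\tilde y_n|\|\tilde{\mathbf x}_n\|.$$

Samples at least $L$ instants apart are independent, so the statistics (5) have variances $\mathcal O(\mu)$. Chebyshev's inequality gives, for each fixed $\varepsilon>0$,

$$\overline{\Pr}\{(\mathbf A_n,\mathbf z_n,\tau_n)\text{ is farther than }\varepsilon\text{ from }(\mathbf A,\mathbf z,\tau)\}=\mathcal O(\mu). \tag{19}$$

**Lemma 2.** *For every $N\ge1$, all sufficiently small $\mu$, and $H2^{-M}\le\mu$,*

$$\overline E\,\min\{1,\|\mathbf m_{1,n}-\mathbf A_n^{-1}\mathbf z_n\|\}\le C\mu.$$

*Proof:* We first confine $\mathbf m_{1,n}$ to a bounded set for most $n$. Call $n$ *good* if the statistics are within a small fixed distance of (3), and put $Y(\mathbf b)=\|\mathbf A^{1/2}(\mathbf b-\mathbf m_{\rm LS})\|$. Every run changes $Y(\mathbf m_1)$ by at most a constant.

Suppose that $n$ is good and $Y$ is large. Each selected residual then has modulus at least $cY$, and the corresponding entry of $\mathbf z-\mathbf A\mathbf m_1$ has the same sign and order. Every update consequently has size $H/2$ and reduces $Y$ by a positive constant.

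For a large constant $Y_0$, the quantity $\max\{Y,Y_0\}$ therefore never increases at a good instant, and it decreases by a positive constant if $Y>Y_0+1$. At other instants, its increase is bounded. Call $n$ *regular* if it is good and $Y(\mathbf m_{1,n})\le Y_0+1$. Summing the increments and using (19), we find that $\overline{\Pr}\{n\text{ is not regular}\}=\mathcal O(\mu)$.

Next, put $X_s(\mathbf b)=\|\mathbf A_s^{1/2}(\mathbf b-\mathbf A_s^{-1}\mathbf z_s)\|$ and $X_s=X_s(\mathbf m_{1,s})$. Each update at instant $s$ strictly decreases $X_s(\cdot)$. Between consecutive regular instants, this function changes by at most $C\mu\zeta_s$ on bounded sets.

Let $T$ be a large integer to be chosen independently of $\mu$. Let $\Omega$ be the event that $n,\dots,n+T$ are regular, and let $Z=C\mu\sum_{s=n+1}^{n+T}\zeta_s$. On $\Omega$, we have $X_{n+T}\le X_n+Z$. We claim that, given the data through a regular instant $n$, the event

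$$\Omega\cap\{X_{n+T}>X_n/2+2Z\} \tag{20}$$

has probability at most $1/2$.

On (20), we have $X_n>2Z\ge2CT\mu$. Every iterate $\mathbf b$ visited at an instant $s\in(n,n+T]$ satisfies $X_n/2<X_s(\mathbf b)\le2X_n$. For large $T$, no run ends early, and all steps are at least $cX_n$. All iterates therefore lie in the intersection $\mathcal M$ of a ball of radius $CX_n$ with a dyadic lattice of spacing at least $cX_n/2$, both centered at $\mathbf m_{1,n}$. The set $\mathcal M$ is determined at instant $n$, and its size is bounded by a constant $W$ that does not depend on $T$.

For distinct $\mathbf b,\mathbf b'\in\mathcal M$, the sign of $X_s(\mathbf b)-X_s(\mathbf b')$ is that of

$$\psi_s=(\mathbf b-\mathbf b')^T\big(\mathbf A_s(\mathbf b+\mathbf b')-2\mathbf z_s\big)/\|\mathbf b-\mathbf b'\|.$$

Take $\mu\le1/(2T)$. By the law of large numbers, $\sum_{s=n+L}^{n+T}\tilde{\mathbf x}_s\tilde{\mathbf x}_s^T\succeq(aT/2)\mathbf I$ with probability tending to one as $T\to\infty$. Conditionally on such inputs, the output noise makes $\psi_{n+T}$ Gaussian with standard deviation at least $c\mu\sqrt T$. Hence $|\psi_{n+T}|>\mu T^{1/4}$ for all pairs, with probability tending to one.

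On $\Omega$, the change of $\psi_s$ over the last $W$ instants is at most $C\mu$ times the sum of the last $W$ values of $\zeta_s$. This bound is below $\mu T^{1/4}$ with probability tending to one. These estimates are uniform in the data through instant $n$.

When the estimates hold, the functions $X_s(\cdot)$ rank $\mathcal M$ identically during the last $W$ instants. On (20), the iterate would then descend strictly $W$ times in a set of at most $W$ points. This is impossible, which proves the claim.

Let $\tilde X_n$ equal $X_n$ at regular instants and zero otherwise. It is bounded, and

$$E\tilde X_{n+T}\le\tfrac34E\tilde X_n+2EZ+C\Pr(\Omega^c).$$

Averaging over $n$ gives $\overline E\tilde X_n=\mathcal O(\mu)$, and the lemma follows. ∎

### B. Limiting Runs

The DCD output is discontinuous in its data, so we need a description of runs that survives limits. Call $(\mathbf p,\mathbf d)$ *admissible* if, for some $\alpha\ge0$, the following conditions hold with $q=\mathbf 1^T\mathbf d$.

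R1: The vector $\mathbf d$ has at most $N$ nonzero entries, $\mathbf d^T\mathbf A\mathbf d\le2\mathbf p^T\mathbf d$, and $\|\mathbf d\|_\infty\ge\alpha$.

R2: The residual $\mathbf r=\mathbf p-\mathbf A\mathbf d$ satisfies $\|\mathbf r\|_\infty\le2\phi\alpha$.

R3: Either $|q|\ge\alpha$, or else $q=0$ and $|p_l|\ge(a-\sigma)\alpha/2$ on the support of $\mathbf d$.

**Lemma 3.** *Consider unsaturated runs whose symmetric matrices tend to $\mathbf A$, whose right-hand sides tend to $\mathbf p$, and whose smallest permitted steps tend to zero. Along a subsequence, their outputs tend to a vector $\mathbf d$ such that $(\mathbf p,\mathbf d)$ is admissible.*

*Proof:* The steps are bounded by (10). Pass to a subsequence on which they converge and on which the number of updates, their indices, their signs, and their division into stages are fixed. The first two conditions of R1 pass to the limit.

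If the runs end early, their final residuals tend to zero. If some step tends to zero, (10) shows that the residual at the start of that stage tends to zero, as do all later steps. In both cases, we may take $\alpha=0$.

Otherwise, the limit is a run on $\mathbf A$ that satisfies (10) with equality allowed, and its last step is $\alpha>0$. Its output is still a nonzero vector of integer multiples of $\alpha$. Lemma 1(a) and (b) give the remaining conditions. ∎

### C. Contraction and Growth

From now on, $\mathbf h$ is given by (4) and $N\le\theta k$. In this subsection, all constants, including those in $\mathcal O(\cdot)$, depend only on $\rho,\sigma,\eta,\gamma$.

Direct calculation gives

$$\mathbf z=\rho a\mathbf m-\nu\mathbf 1,\qquad \nu=\frac1{\sqrt{2L}}\left(\sigma L+\rho-\frac{\rho a}{a+\sigma L}\right).$$

Put $\omega=\eta\rho a/\Delta$, $\mathbf K=\mathbf R+\omega\mathbf m\mathbf m^T$, and $g=\eta\nu/\Delta=\Theta(\sqrt L)$. Then

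$$\mathbf p-\mathbf J\mathbf d=\mathbf p-\mathbf K\mathbf d+gq\mathbf m. \tag{21}$$

Since $\mathbf z^T\mathbf m=\mathbf m^T\mathbf R\mathbf A\mathbf m\ge\rho a\|\mathbf m\|^2$, we have

$$(\rho/a)\mathbf A\preceq\mathbf K\preceq\mathbf A-(\eta\gamma/\Delta)\mathbf I.$$

Define $\|\mathbf p\|_*=(\mathbf p^T\mathbf K^{-1}\mathbf p)^{1/2}$, which is at most $\|\mathbf p\|/\sqrt\rho$. For an admissible pair, R1 implies

$$\|\mathbf p-\mathbf K\mathbf d\|_*^2\le\|\mathbf p\|_*^2-c\|\mathbf d\|^2,\qquad \|\mathbf d\|\le C\|\mathbf p\|_*. \tag{22}$$

Only the last term of (21) can increase this norm, and $\|gq\mathbf m\|_*\le C\sqrt L|q|$.

**Lemma 4.** *There is a constant $\kappa>0$ such that the following statements hold for all sufficiently small $\theta$.*

*(a) If $(\mathbf p,\mathbf d)$ is admissible, $\mathbf p\neq\mathbf 0$, and $\sqrt L|q|\le\kappa\|\mathbf p\|_*$, then $\|\mathbf p-\mathbf J\mathbf d\|_*<\|\mathbf p\|_*$.*

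*(b) Let $q\ne0$. Suppose that either $\mathbf p_1=gq\mathbf m$, or $\mathbf p_1=\mathbf p-\mathbf J\mathbf d$ for an admissible pair with $\mathbf 1^T\mathbf d=q$ and $\sqrt L|q|\ge\kappa\|\mathbf p\|_*$. Continue with admissible pairs $(\mathbf p_j,\mathbf d_j)$, where $\mathbf p_{j+1}=\mathbf p_j-\mathbf J\mathbf d_j$ and $q_j=\mathbf 1^T\mathbf d_j$. Then some $j\le T_0=\lceil CL\rceil$ satisfies*

$$|q_j|\ge4|q|,\qquad \sqrt L|q_j|\ge2\kappa\|\mathbf p_j\|_*. \tag{23}$$

*Proof:* (a) Conditions R1 and R2 show that $\mathbf d\ne\mathbf 0$, so (22) settles the case $q=0$. If $q\ne0$, then R2 and R3 give $\|\mathbf r\|_\infty\le2\phi|q|$. Also, $\|\mathbf A\mathbf d\|_*^2\le(a/\rho)(a\|\mathbf d\|^2+\sigma q^2)$. It follows that

$$\|\mathbf p\|_*\le C(\|\mathbf d\|+\sqrt L|q|).$$

For small $\kappa$, this forces $\|\mathbf d\|\ge c\|\mathbf p\|_*$. By (21) and (22), $\|\mathbf p-\mathbf J\mathbf d\|_*\le(1-c'+C\kappa)\|\mathbf p\|_*$. We fix $\kappa$ so that the factor is below one.

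(b) By homogeneity, take $|q|=1$. If $\mathbf p_1=gq\mathbf m$, put $\mathbf d=\mathbf r=\mathbf 0$. In both cases,

$$\|\mathbf r\|_\infty\le2\phi,\qquad\|\mathbf d\|\le C\sqrt L,\qquad\|\mathbf p_1\|_*\le C_1\sqrt L.$$

Let $B_0=\max\{4,2\kappa C_1\}$ and $U=S\cup\operatorname{supp}\mathbf d$. We prove by induction that, until $|q_j|\ge B_0$ occurs, every $\mathbf d_j$ has zero sum and is supported on $U$.

Assume this for the indices before $j$, and put $\mathbf f=\mathbf d_1+\dots+\mathbf d_{j-1}$. Then $\mathbf p_j=\mathbf p_1-\mathbf K\mathbf f$, and (22) gives $\|\mathbf p_j\|_*\le C_1\sqrt L$. In particular, $|q_j|\ge B_0$ would imply (23). We also obtain $\sqrt\rho\|\mathbf f\|\le\|\mathbf K\mathbf f\|_*\le2C_1\sqrt L$. Expanding $\mathbf p_j$ gives

$$\mathbf p_j=\mathbf r+\eta\mathbf d-\rho\mathbf f-\omega\mathbf m\,\mathbf m^T(\mathbf d+\mathbf f)+gq\mathbf m.$$

Because $\mathbf f$ has zero sum, $\mathbf m^T\mathbf f=(m_O-m_S)\sum_{l\in U\setminus S}f_l$. This sum and $\mathbf m^T\mathbf d$ each involve at most $N$ entries. By (16), $\|\mathbf m\|_\infty\le C/\sqrt k$. Therefore,

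$$|\mathbf m^T(\mathbf d+\mathbf f)|\le C\sqrt{NL/k}\le C\sqrt k.$$

Equation (16) also gives $gm_O=\mathcal O(1)$. With $t=gq(m_S-m_O)$, we conclude that

$$\mathbf p_j=t\mathbf 1_S+(\eta\mathbf d-\rho\mathbf f)+\mathcal O(1)\ \text{ entrywise},\qquad |t|\ge c/\sqrt\theta. \tag{24}$$

Now suppose that $|q_j|<B_0$. The set $U\cup\operatorname{supp}\mathbf d_j$ has at most $k+2N\le2k$ elements. It contains the supports of $\mathbf d$, $\mathbf f$, and $\mathbf d_j$, all of which have sum $\mathcal O(1)$. By (24), the entries of the residual $\mathbf p_j-a\mathbf d_j-\sigma q_j\mathbf 1$ on this set add up to $kt+\mathcal O(k)$. Condition R2 therefore gives

$$2\phi\alpha_j\ge|t|/2-\mathcal O(1).$$

For small $\theta$, we get $\alpha_j\ge B_0$. In addition, $(a-\sigma)\alpha_j/2$ exceeds the modulus of every entry of $\mathbf p_j$ outside $U$, since those entries are $\mathcal O(1)$. By R3, $q_j=0$ and $\mathbf d_j$ is supported on $U$. This completes the induction.

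By R1 and (22), each such pair reduces $\|\mathbf p_j\|_*^2$ by at least $cB_0^2$. There can thus be at most $CL$ of them before (23) occurs. ∎

### D. Perturbed Recursion

We now fix $\theta$, $L$, and $N$, and we again let constants depend on everything except $\mu$ and $M$.

An *$\varepsilon$-orbit* with disturbance levels $\beta_s\ge0$ is a sequence $(\mathbf p_s,\mathbf d_s)$ with two properties. First, $\mathbf d_s$ is the output of an unsaturated run with right-hand side $\mathbf p_s$, a symmetric matrix within $\varepsilon$ of $\mathbf A$, and smallest permitted step at most $\beta_s$. Second,

$$\|\mathbf p_{s+1}-(\mathbf p_s-\mathbf J\mathbf d_s)\|\le\varepsilon\|\mathbf p_s\|+\beta_s.$$

Put $q_s=\mathbf 1^T\mathbf d_s$. Call run $s$ *critical* if $q_s\ne0$ and $\sqrt L|q_s|\ge\kappa\|\mathbf p_s\|_*$.

**Lemma 5.** *There are $\varepsilon,c_*>0$ and $\vartheta\in(0,1)$ such that every $\varepsilon$-orbit has the following properties.*

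*(a) If run $s$ is not critical, then $\|\mathbf p_{s+1}\|_*\le\vartheta\|\mathbf p_s\|_*+C\beta_s$.*

*(b) Let $q\ne0$ and $\beta_{s+j}\le c_*|q|(1+j)^3$ for $j\ge1$. Suppose that either $\|\mathbf p_{s+1}-gq\mathbf m\|\le\varepsilon|q|$, or run $s$ is critical with $q_s=q$ and $\beta_s\le c_*|q|$. Then, for each $i\ge1$ such that the orbit extends to $s+iT_0$, some critical run $s'\in(s,s+iT_0]$ has $|q_{s'}|\ge2^i|q|$.*

*Proof:* For small $\varepsilon$, (11) gives $\|\mathbf d_s\|\le C\|\mathbf p_s\|$, so $\|\mathbf p_{s+1}\|\le C\|\mathbf p_s\|+\beta_s$.

For (a), we claim that suitable $\varepsilon$ and $\vartheta$ give $\|\mathbf p_{s+1}\|_*\le\vartheta\|\mathbf p_s\|_*$ whenever $\beta_s\le\varepsilon\|\mathbf p_s\|_*$. Otherwise, take counterexamples with $\varepsilon\to0$ and $\vartheta\to1$, scaled so that $\|\mathbf p_s\|_*=1$. Lemma 3 then yields a limit that contradicts Lemma 4(a). When $\beta_s>\varepsilon\|\mathbf p_s\|_*$, the initial estimate gives $\|\mathbf p_{s+1}\|_*\le C\beta_s$.

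For (b), we first prove one doubling. Assume one of the two starting conditions, with the disturbance bounds replaced by $\beta_{s+j}\le\varepsilon|q|$ for $j\le T_0$ (including $j=0$ for a critical start). We claim that, for small $\varepsilon$, one of the next $T_0$ runs is critical with sum of modulus at least $2|q|$.

Otherwise, take counterexamples with $\varepsilon\to0$, scaled so that $|q|=1$. The relevant right-hand sides are bounded. By Lemma 3, a subsequence converges to a sequence covered by Lemma 4(b). Both inequalities in (23) have a factor of two to spare, so the claim holds for all sufficiently late members of the subsequence. This is a contradiction.

Finally, choose $c_*$ such that $c_*(1+j)^3\le(\varepsilon/2)2^{j/T_0}$ for all $j\ge0$. After $i$ doublings, the disturbances up to instant $s+(i+1)T_0$ are at most $\varepsilon2^i|q|$. The doubling can therefore be repeated. ∎

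### E. Mean-Square Deviation

We now prove Theorem 2. Call an instant $s$ *calm* if its statistics, $\mathbf m_{1,s}$, and $\mathbf w_s$ are within $\varepsilon_1$ of (3), $\mathbf m_{\rm LS}$, and $\mathbf h$, respectively. For small $\varepsilon_1$, (9) then places $\mathbf m_{2,s}$ within $C\varepsilon_1$ of $\mathbf m$.

Let $\mathbf d_{1,s}$ and $\mathbf d_s$ be the increments in (6) and (7). From (7),

$$\mathbf p_{s+1}=\mathbf p_s-\mathbf A_s\mathbf d_s+(\mathbf w_s-\mathbf w_{s-1})-(\mathbf A_{s+1}-\mathbf A_s)\mathbf m_{2,s}.$$

In the interior of a calm interval, (14) turns this into

$$\mathbf p_{s+1}=\mathbf p_s-\mathbf J\mathbf d_s+\mu\tilde y_s^2\big(\mathbf m/\Delta+\mathcal O(\varepsilon_1)\big)+\mathcal O\big(\varepsilon_1\|\mathbf p_s\|+\|\mathbf d_{1,s}\|+\mu\zeta_s\big). \tag{25}$$

Fix $\varepsilon_1$ to be sufficiently small relative to the $\varepsilon$ of Lemma 5. The smallest permitted step in (7) is at most $\mu$, and these runs are unsaturated for small $\mu$. Thus a calm interval produces an $\varepsilon$-orbit with

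$$\beta_s=C(\|\mathbf d_{1,s}\|+\mu\zeta_s+\mu\tilde y_s^2).$$

On such an interval, $\mathbf p_s$ and $q_s$ are bounded. Choose $\ell=\lceil C\log(1/\mu)\rceil$ so large that $\vartheta^\ell\le\mu$ and that the doubling in Lemma 5(b), started from $|q|\ge\mu$, exceeds the bound on $|q_s|$ within $\ell$ instants.

For $n>\ell+1$, let $I_n=[n-\ell-1,n+\ell+1]$. Let $\mathcal E_n$ be the event that, for all $s\in I_n$,

$$\begin{aligned}\min\{1,\|\mathbf m_{1,s}-\mathbf A_s^{-1}\mathbf z_s\|\}&\le K_0\mu(1+n-s)^2\quad\text{if }s<n,\\ \|\tilde{\mathbf x}_s\|^2+y_s^2+v_s^2\,1_{\{s\ne n\}}&\le K_0(1+|s-n|)^2.\end{aligned}$$

Lemma 2, Markov's inequality, and a union bound give $\overline{\Pr}(\mathcal E_n^c)\le1/2$ for a constant $K_0$ independent of $\mu$. The event $\mathcal E_n$ and the vector $\mathbf p_n$ are jointly independent of $v_n$.

Suppose that $\mathcal E_n$ holds and that all of $I_n$ is calm. In the notation of Lemma 2, $\|\mathbf d_{1,s}\|\le C(X_{s-1}+\mu\zeta_s)$ and $X_s\le X_{s-1}+C\mu\zeta_s$. For $|s-n|\le\ell$, it follows that

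$$\|\mathbf d_{1,s}\|+\mu\zeta_s\le C\mu(1+|v_n|)(1+|s-n|)^3. \tag{26}$$

A bound of the same form holds for $\beta_s$ when $s\ne n$. We show that each of the following two cases is impossible for suitable constants $K_1$ and $V$.

*Case 1: $\|\mathbf p_n\|_*>K_1\mu$ and $|v_n|\le1$.* For $n-\ell\le s<n$ and $0\le j\le\ell$, we have $\beta_{s+j}\le C\mu(1+n-s)^3(1+j)^3$. A critical run at $s$ must therefore satisfy $|q_s|\le C'\mu(1+n-s)^3$. Otherwise, Lemma 5(b) would end the calm interval.

For a critical run, this also bounds $\mathbf p_s$, and hence $\mathbf p_{s+1}$. For the other runs, Lemma 5(a) applies. In either situation,

$$\|\mathbf p_{s+1}\|_*\le\vartheta\|\mathbf p_s\|_*+C\mu(1+n-s)^3.$$

Iterating from $n-\ell$ gives $\|\mathbf p_n\|_*\le C\mu$. We choose $K_1$ larger than this constant and obtain a contradiction.

*Case 2: $\|\mathbf p_n\|_*\le K_1\mu$ and $V\le v_n\le2V$.* Put $q=\mu v_n^2/(g\Delta)$. By (25) and (26),

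$$\|\mathbf p_{n+1}-gq\mathbf m\|\le C\big(\varepsilon_1+(K_1+V)/V^2\big)q,\qquad \beta_{n+j}\le(C/V)\,q\,(1+j)^3$$

for $1\le j\le\ell$. The coefficient of $\varepsilon_1$ comes from (25) alone, so our choice of $\varepsilon_1$ makes that term at most $\varepsilon q/2$. For a large constant $V$, we have $q\ge\mu$ and Lemma 5(b) applies. The calm interval must again end, which is a contradiction.

Whatever the value of $\mathbf p_n$, the noise $v_n$ falls in the range of the corresponding case with probability at least

$$\pi_0=\min\big\{\Pr(|v_n|\le1),\ \Pr(V\le v_n\le2V)\big\}>0.$$

Thus $I_n$ contains an instant that is not calm with probability at least $\pi_0\Pr(\mathcal E_n)$. Each instant lies in at most $2\ell+3$ windows. The lower limit of the time-averaged probability of not being calm is therefore at least $\pi_0/(4\ell+6)$.

By (19) and Lemma 2, the statistics and $\mathbf m_{1,n}$ account for only $\mathcal O(\mu)$ of this probability. The remainder is due to $\|\mathbf w_n-\mathbf h\|>\varepsilon_1$, which proves (18). ∎

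As a consequence, the time-averaged mean-square deviation (MSD) is asymptotically at least $c_2\varepsilon_1^2/\log(1/\mu)$. This remains true if the squared error is clipped at $\varepsilon_1^2$, so it does not depend on rare small denominators in (8). In contrast, the steady-state MSD predicted by [1, eq. (49)] is $\mathcal O(\mu)$. The exact TLS solution is continuous in the statistics at (3), so by (19) its error exceeds $\varepsilon_1$ during only an $\mathcal O(\mu)$ fraction of the time.

## VI. NUMERICAL EXAMPLE

We have not optimized the constants above, but the instability of the frozen recursion can be checked by hand at a practical filter length. Take $L=512$, $k=1$, $N=1$, and $\rho=\sigma=\eta=\gamma=1$. Then $\phi=3$ and $\Delta\approx1.7490$. By (15) and (16), the first column of $\mathbf J$ is approximately

$$[-1.094,\ 1.007,\ \dots,\ 1.007]^T.$$

Suppose that $\mathbf m_1=\mathbf m_{\rm LS}$ and that only the first entry of $\mathbf m_2$ has a small error $e$. The greedy rule selects that entry and moves it away from its correct value. By (10), the step is at least $0.36|e|$. The error is therefore multiplied by at least $1.36$ per sample for as long as it remains sufficiently small. With exact solutions of the two linear systems, the local convergence factor on the same example is at most $\eta/a=1/2$.

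## VII. CONCLUSION

We determined how far the number of updates in DCD-RTLS can be reduced on the input class (2) with $\sigma<\rho+\eta$ and systems of at most unit norm. With frozen statistics and unlimited word length, order $L$ updates per sample are necessary in the worst case and sufficient for local stability. With Gaussian data, large $L$, and a sufficiently large word length, we constructed a system on which any $N\le c_1L$ causes recurrent errors of fixed size. On that system, the ratio of the time-averaged MSD to the exact-solution prediction is unbounded as $\lambda\to1$. Our upper bound is proved only for frozen statistics, and we do not know whether the logarithmic rate in (18) is sharp.
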